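# The Limit of Active Metric Learning with Arbitrary Pairwise Queries in a High-Dimensional Two-Cluster Mixture

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well any adaptive strategy can cluster, and learn a metric, from a given number of pairwise constraints. The data follow a balanced two-component Gaussian mixture with identity covariance, in dimension proportional to the sample size $n$. The unknown center has i.i.d. coordinates from a known, symmetric, finitely supported prior, so most features may be irrelevant. The learner receives exact answers to $\beta n$ same-cluster queries on pairs of its choice. For all but countably many $\beta\in(0,1)$, the optimal misclassification rate and the optimal metric error converge to the values of a deterministic control problem, in which groups of linked instances merge and gain evidence. A number of query rounds independent of $n$ comes arbitrarily close to either optimum, with no restriction on computation. As $\beta\to1$, the optimal misclassification rate is $\exp\{-(2\gamma_*+o(1))/(1-\beta)\}$ for an explicit constant $\gamma_*$. Strategies that select all pairs in advance attain at most half of this exponent. Strategies that query only against existing neighborhoods have error at least $(1-\beta)^{1+o(1)}$.

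## 1 Introduction

An expert who cannot name the classes in a dataset can often still say whether two instances belong together. Such pairwise constraints restrict the clustering directly, and they also show which features the distance should use [1]. Since each answer has a cost, one wants to know the best accuracy that a given budget can buy.

Many active methods maintain *neighborhoods* of instances whose memberships are settled, and compare each new instance with their representatives [2, 3]. Deng, Yuan, Fu and Qu [4] combine this scheme with a metric trained on both queried and inferred constraints, and select instances by minimum expected entropy. They compare their rule with random selection and with a two-step rule that chooses all pairs at once. These comparisons leave open what the best strategy achieves, and whether neighborhoods are the right way to spend the budget.

Existing theory answers different questions. Work on same-cluster queries gives orders of magnitude under margin conditions or side information [5, 6, 7], and bounds for approximate recovery without features [8]. Exact high-dimensional risks are known for Gaussian mixtures with no labels or with random labels [9, 10]. For actively chosen labels, there are replica predictions for the perceptron [11], exact analyses of iterated risk minimization [12], and optimized schedules within a class of streaming rules [13]. Pairwise queries raise a further difficulty. They can tie unlabeled instances together, so the learner designs the dependence structure of its own posterior, after looking at the data.

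In this paper we solve the problem for exact answers in a symmetric two-cluster Gaussian model of proportional dimension. First, we identify the limiting optimal risk over all adaptive pairwise strategies, outside a countable set of budgets. Second, we find its sharp exponent as the budget approaches $n$. In that regime sequential querying beats every two-step rule. Every neighborhood rule is also exponentially worse than the optimum there, whatever its selection criterion.

The main technical step shows that the Thouless–Anderson–Palmer description of the posterior [14] survives arbitrary adaptive pairwise constraints. We use the pinning lemma [15, 16] and the non-adaptive free energy formula of [17]. The idea that a recentered spin glass is insensitive to the choice of its center comes from [18, 19]. Linking instances in fixed blocks appears in [8], and our strategy for large budgets adds Wald's sequential test [20].

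Section 2 gives the model. Section 3 defines the control problem, and Section 4 turns its policies into query strategies. Section 5 states the theorems, and Section 6 discusses their scope. The Supplementary Materials contain the proofs.

## 2 Notation and Background

The instances are the rows of
$$X=y\theta^\top/\sqrt n+Z\in\mathbb R^{n\times p},$$
where $y$, $\theta$ and $Z$ are independent. We assume the following conditions.

- **(I)** The $y_i$ are independent uniform signs, the $Z_{ij}$ are independent standard Gaussians, and $p/n\to\alpha\in(0,\infty)$.
- **(II)** The $\theta_j$ are i.i.d. from a fixed, known, symmetric, finitely supported law $P_0\ne\delta_0$.
- **(III)** A query $(i,j)$ returns $y_iy_j$ without error.

Feature $j$ is irrelevant when $\theta_j=0$, and the target metric matrix is $A=\theta\theta^\top/n$. A *strategy* chooses each query from $X$, the earlier answers and an independent seed $\omega$. It then outputs $\hat y\in\{\pm1\}^n$ and $\hat A$. With at most $\beta n$ queries, the optimal risks are
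$$R_n^{\rm cl}(\beta)=\inf\mathbb E\,\frac{1-|\hat y^\top y|/n}{2},\qquad R_n^{\rm met}(\beta)=\inf\mathbb E\|\hat A-A\|_F^2 .$$
The first is the misclassification rate up to label switching.

In a *neighborhood strategy*, every query contains the initial instance or an instance from an earlier query. The rule of [4] is an example. In a *two-step strategy*, all pairs are chosen before any answer is seen.

We may also allow queries that return a label $y_i$. Indeed, for an independent uniform sign $\chi$, the triple $(\chi y_1y,\chi y_1\theta,X)$ has the law of $(y,\theta,X)$. So a comparison with instance 1 simulates a label query, and neither loss changes.

By transitivity, the answers split the instances into *groups* within which all relative signs are known. A group $G$ has a size $s_G$ and one sign $y_G$, the label of its first member. The group is *labeled* if $y_G$ is known. For $h\in\mathbb R^n$, put $h_G=\sum_{i\in G}y_iy_Gh_i$, whose coefficients are known.

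For independent $\vartheta\sim P_0$ and $g\sim N(0,1)$, define
$$\rho=\alpha\mathbb E\vartheta^2,\qquad B(q)=\alpha\,\mathbb E\big(\mathbb E[\vartheta\mid\sqrt q\,\vartheta+g]\big)^2,\qquad \gamma_*=B(1).$$
Then $B(0)=0$, and $B'$ is bounded above and away from zero on $[0,1]$. The constant $\gamma_*$ is the signal strength that could be learned if every label were known.

## 3 Methodology

### 3.1 States and moves

A group has *type* $(s,a)$ if its size is $s$ and the posterior mean of its sign has absolute value $a$. A *state* $(\nu,\gamma)$ has two parts. The measure $\nu$ counts groups of each type per instance. It has bounded sizes and satisfies $\int s\,d\nu=1$. The number $\gamma\in[0,\gamma_*]$ is the signal strength of the current metric. Write $Q(\nu)=\int sa^2\,d\nu$.

Queries are represented by two kinds of *move*.

- A **label move** takes a submeasure of $\nu$ and sends each $(s,a)$ in it to $(s,1)$. Its cost is the mass of the submeasure.
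- A **merge move** takes a measure $\kappa$ on pairs of types whose two marginals sum to at most $\nu$. It replaces each pair $(s,a),(s',a')$ by
$$\Big(s+s',\ \frac{|a\pm a'|}{1\pm aa'}\Big)\quad\text{with weights}\quad\frac{1\pm aa'}2 .$$
Its cost is the mass of $\kappa$.

### 3.2 Refitting the metric

A better metric gives new evidence to each group in proportion to its size. Define $D_r\nu$ as follows. For a group of type $(s,a)$, draw a sign $y$ with mean $a$ and an observation $z\sim N(sry,sr)$. Then replace $a$ by $|\tanh(\operatorname{atanh}a+z)|$.

Let $\mathsf H(\nu)$ be the $\nu$-integral of the entropy of a sign with mean $a$, and put
$$S(\nu,\gamma)=\mathsf H(\nu)+\frac12\int_0^{Q(\nu)}B(x)\,dx+\frac\gamma2\{1-Q(\nu)\}.\tag{1}$$
A **refit** costs nothing. It replaces $(\nu,\gamma)$ by $(D_r\nu,\gamma+r)$, where $r$ is the largest maximizer of $S(D_r\nu,\gamma+r)$ on $[0,\gamma_*-\gamma]$.

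### 3.3 The control problem

A *policy* is a finite sequence of moves and refits starting from $(\delta_{(1,0)},0)$. For $\beta<1$, define
$$V^{\rm cl}(\beta)=\inf\int s\,\frac{1-a}2\,d\nu,\qquad V^{\rm met}(\beta)=\inf\,(\rho^2-\gamma^2).\tag{2}$$
The infima run over the final states of policies of total cost at most $\beta$. Both functions are nonincreasing and depend only on $\alpha$ and $P_0$.

## 4 Algorithm and implementation

Write $\nu\preceq\mu$ if $\int f\,d\nu\le\int f\,d\mu$ for every $f(s,a)$ that is continuous, nondecreasing and convex in $a$. Let $\operatorname{def}(\nu,\mu)$ be the supremum of $\int f\,d(\nu-\mu)$ over those $f$ that are also bounded by 1 in absolute value and 1-Lipschitz in $a$. It is weakly continuous and vanishes exactly when $\nu\preceq\mu$. Let $L_\epsilon$ be the move that labels a fraction $\epsilon$ of the groups of every type.

To *explore* means to label a random number of independent uniform instances, that number being uniform on $\{0,\dots,\lceil n^{7/8}\rceil-1\}$. After exploring, the learner computes its posterior mean $\hat a$ of $y$, the empirical measure $\hat\nu$ of types, $\hat q=Q(\hat\nu)$ and $\hat\gamma=B(\hat q)$. Let $\mathsf m_q(z)$ be the mean of the law proportional to $P_0(t)e^{tz-qt^2/2}$.

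**Algorithm 1.** The input is a policy with group sizes at most $M$, and a number $\epsilon>0$.

1. Label $\lfloor\epsilon n\rfloor$ random instances.
2. For each move of the policy, with cost $c$ and resulting state $(\mu,\gamma)$:
   - Explore.
   - Consider the batches of at most $cn$ queries that involve disjoint groups and keep all sizes at most $M$. The formulas of Section 3.1, applied to $\hat\nu$, predict an outcome $\hat\mu$ for each batch. Ask a batch minimizing $\operatorname{def}(L_\epsilon D_{(\hat\gamma-\gamma)_+}\mu,\hat\mu)$.
3. Explore. Output $\hat y=\operatorname{sign}\hat a$ and $\hat A=\hat b\hat b^\top/n$, where $\hat b_j$ is the unique solution of
$$\hat b_j=\mathsf m_{\hat q}\big((X^\top\hat a)_j/\sqrt n-(1-\hat q)\hat b_j\big).$$

The number of rounds does not depend on $n$. The algorithm uses exact posterior means, and we do not claim that it runs in polynomial time.

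## 5 Theory

We first show that the control problem describes the best possible strategy.

**Theorem 1.** *Assume (I)–(III) and let $0<\beta<1$. For either loss,*
$$V(\beta+)\le\liminf_{n\to\infty}R_n(\beta)\le\limsup_{n\to\infty}R_n(\beta)\le V(\beta-).$$
*In particular, $R_n(\beta)\to V(\beta)$ for all but countably many $\beta$. Algorithm 1, with a suitable input, comes arbitrarily close to the upper bound.*

The lower bound covers strategies that adapt after every answer and use unlimited computation. We do not assume that the equation $\gamma=B(Q(\nu))$ has a unique solution along a refit, so the quality of the metric may jump. This is why one-sided limits appear.

We next compare the optimum with the two classes of strategies considered in [4].

**Theorem 2.** *Assume (I)–(III), let $0<\beta<1$, and put $m=1-\beta$. Terms $o(1)$ refer to $m\to0$ with $\alpha$ and $P_0$ fixed.*

*(a) The optimal misclassification rate satisfies*
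$$\frac m{2e}\,e^{-2\gamma_*/m}\le\liminf_nR_n^{\rm cl}(\beta)\le\limsup_nR_n^{\rm cl}(\beta)\le e^{-(2\gamma_*-o(1))/m}.$$

*(b) For two-step strategies, the lower limit of the expected misclassification rate is at least*
$$\frac m2\exp\Big\{-\frac{\gamma_*}m-\sqrt{\frac{\gamma_*+\gamma_*^2}m}\Big\}=e^{-(\gamma_*+o(1))/m}.$$

*(c) For neighborhood strategies, it is at least*
$$\frac m4\exp\big\{-2\rho-2\sqrt{2\rho\log(4/m)}\big\}=m^{1+o(1)}.$$

Every strategy leaves at least $mn$ groups. A neighborhood strategy leaves them as single instances, each with the evidence of one observation. The strategy behind (a) instead builds groups of average size about $1/m$, and stops growing each group once its evidence is decisive. The cost of not knowing the metric appears in the exponent, which contains $\gamma_*$ rather than the full signal strength $\rho$.

## 6 Discussion

The results support two principles of [4]: unlabeled instances should enter the metric, and queries should be sequential. They also show that transitivity among unlabeled instances can be worth much more than transitivity inside neighborhoods.

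We have proved this separation only for budgets near $n$, and have not located the budget at which it begins. Efficient implementation remains open. So do noisy answers and more than two clusters, where the constraints no longer reduce to groups with a single unknown sign.

## Supplementary Materials

Throughout, $C$ is a constant depending only on $\alpha$, $P_0$, the size bound $M$ and the number of checkpoints. The law $\mathsf N$ is standard Gaussian, and a dot between matrices is the entrywise inner product. We use four known facts.

**(F1)** [21] Any law $\mu$ has a coupling with $\mathsf N$ of mean squared distance at most $2\,\mathrm{KL}(\mu\|\mathsf N)$. In particular, the squared norm of its mean obeys the same bound.

**(F2)** [22] If $G\sim\mathsf N$ is independent of $Y$ and $0<c<1$, then $\mathrm{KL}(cY+\sqrt{1-c^2}G\,\|\,\mathsf N)\le c^2\,\mathrm{KL}(Y\|\mathsf N)$.

**(F3)** [23] For a bounded, finitely supported $u$ observed through $\sqrt r\,u+g$, the conditional entropy has derivative $-\frac12\mathbb E\operatorname{Var}$ in $r$. The mean conditional variance has derivative $-\mathbb E\operatorname{Var}^2$.

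**(F4)** Let $u_1,\dots,u_n,w_1,\dots,w_p$ be independent and uniformly bounded, with laws that may depend on the index and on $n$. Suppose that $n^{-1}\sum_i\mathbb E(\mathbb E[u_i\mid\sqrt r\,u_i+g])^2\to A_1(r)$ for every $r\geq0$. Suppose the same for $w$, again with normalization $n^{-1}$, with limit $A_2$. Then
$$\frac1n\mathrm{KL}\Big(\frac{uw^\top}{\sqrt n}+Z\,\Big\|\,\mathsf N\Big)\to\sup_{x\ge0}\inf_{r\ge0}\frac12\Big\{\int_0^rA_1+\int_0^xA_2-rx\Big\}.$$
This is [17, Theorem 1.1], after rescaling, for the matrix with rows $(u_i,0)$ and $(0,w_j)$. The functions in that theorem then depend only on diagonal entries. Its concentration hypothesis follows from the Gaussian Poincaré and Efron–Stein inequalities.

### S.1 Properties of the control problem

Put $Q_r=Q(D_r\nu)$. By (F3), $Q_r'=\int s^2(1-a^2)^2\,dD_r\nu$. This lies in $(0,M]$ if $Q(\nu)<1$ and sizes are at most $M$. Also
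$$\frac d{dr}S(D_r\nu,\gamma+r)=\tfrac12\{B(Q_r)-\gamma-r\}\,Q_r'.\tag{3}$$

Call a state *stable* if $\gamma=B(Q(\nu))$ and $S(D_r\nu,\gamma+r)\le S(\nu,\gamma)$ for all $r\ge0$. A move does not decrease $Q$, and it reduces the mass of $\{a<1\}$ by at most its cost. By (3) and induction, a policy of cost less than 1 always has $Q<1$ and $\gamma\le B(Q)$, and each of its refits produces a stable state.

By Strassen's theorem [24], $\nu\preceq\mu$ means that, size by size, the two measures arise from a coarser and a finer observation of the same sign. Hence $D_r$ and $L_\epsilon$ preserve the order and map each measure to a larger one. They also commute, and $D_rD_t=D_{r+t}$. For fixed $\epsilon$, write
$$(\nu,\gamma)\sqsubseteq(\bar\nu,\bar\gamma)\quad\text{if}\quad\gamma\le\bar\gamma\ \text{ and }\ L_\epsilon D_{\bar\gamma-\gamma}\nu\preceq\bar\nu .$$
The right-hand state is then at least as good for both losses in (2). The relation persists if that state is replaced by $(D_r\bar\nu,\bar\gamma+r)$.

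**Lemma 1.** *Let $\epsilon,t\ge0$ and $L_\epsilon D_t\nu\preceq\bar\nu$. If a move takes $\nu$ to $\mu$, then a move of the same cost takes $\bar\nu$ to some $\bar\mu\succeq L_\epsilon D_t\mu$.*

*Proof.* Give each group a sign and three nested levels of information. The first has types distributed as $\nu$. The second adds the Gaussian observation of $D_t$ and reveals the sign with probability $\epsilon$. The third, supplied by Strassen's theorem, has types distributed as $\bar\nu$.

Select and pair groups by their first-level types, as the given move does, with partners independent given those types. Conditionally on the third level, partners have independent signs with their third-level means. So this is a move on $\bar\nu$ of the same cost. Call its outcome $\bar\mu$.

The information about each resulting group includes the first level, the answer, Gaussian observations of total strength $t$ times its size, and a revelation with probability $\epsilon$. These alone produce $L_\epsilon D_t\mu$. Jensen's inequality finishes the proof. ∎

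**Lemma 2.** *Given $\epsilon,c>0$ and $M$, there is $\xi>0$ with the following property. Let $(\nu,\gamma)\sqsubseteq(\bar\nu,\bar\gamma)$ with $(\bar\nu,\bar\gamma)$ stable. Let $\nu$ have sizes at most $M$ and $Q(D_{\gamma_*}\nu)\le1-c$. Suppose that $r\in[0,\gamma_*-\gamma]$ satisfies*
$$S(D_r\nu,\gamma+r)\ge\max_{0\le t\le r}S(D_t\nu,\gamma+t)-\xi,\qquad B(Q(D_r\nu))\ge\gamma+r-\xi .\tag{4}$$
*Then $(D_r\nu,\gamma+r)\sqsubseteq(\bar\nu,\bar\gamma)$.*

*Proof.* It suffices to show $\bar\gamma\ge z_1:=\gamma+r$. Suppose not, so that $Q(\bar\nu)<1$.

Put $F(z)=Q(D_{z-\gamma}\nu)$, $\bar F(z)=Q(D_{z-\bar\gamma}\bar\nu)$, $q_1=F(z_1)$ and $\bar q=Q(\bar\nu)$. With $\zeta=\epsilon c$, we have $\bar F\ge F+\zeta$ on $[\bar\gamma,\gamma_*]$. Since $F$ is $M$-Lipschitz, $\bar F^{-1}\le F^{-1}-\zeta/M$ on $[\bar q,q_1]$. If $q_1\ge\bar q$, then stability, (3) and (4) give
$$0\ge\int_{\bar q}^{q_1}(B-\bar F^{-1})\ge-2\xi+\zeta(q_1-\bar q)/M .$$
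In either case $q_1\le\bar q+2M\xi/\zeta$. Therefore
$$z_1-\bar\gamma\le B(q_1)-B(\bar q)+\xi\le C\xi/\zeta .$$
For small $\xi$, it follows that $\bar q\ge F(\bar\gamma)+\zeta\ge q_1+\zeta/2$. Then
$$\bar\gamma=B(\bar q)\ge z_1-\xi+(\zeta/2)\min_{[0,1]}B'>z_1,$$
a contradiction. ∎

For finite measures on types, let $d(\nu,\mu)$ be the infimal cost of a sequence of moves from $\nu$ to some $\mu'\succeq\mu$. It is subadditive under sums of measures. By Lemma 1 it satisfies the triangle inequality. We need two bounds.

**(D1)** If $\nu$ and $\mu$ have the same mass at each size, then $d(\nu,\mu)\le\|\nu-\mu\|_1$. To see this, label $(\nu-\mu)_+$.

**(D2)** Changing a type $(s,\tanh h)$ into $(s,\tanh h')$ costs at most $2|h-h'|$ per unit mass. For $h'>h$, label with probability $\min\{1,2(h'-h)\}$. Since $(1-\tanh h')/(1-\tanh h)\ge e^{-2(h'-h)}$, the mean of $a$ becomes at least $\tanh h'$, and Jensen's inequality applies.

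### S.2 The posterior under arbitrary queries

Consider any strategy that keeps group sizes at most $M$ and skips queries whose answers are implied. A *checkpoint* is a stopping time of the strategy. The transcript $\mathcal T$ at a checkpoint has at most $e^{Cn\log n}$ values.

We analyze a posterior with slightly more information than the learner has. Put $\eta=n^{-1/4}$ and $\sigma^2=1-\eta$. Write $Z=\sigma Z_1+\sqrt\eta Z_2$ with independent standard Gaussian matrices, and set
$$U=y\theta^\top/\sqrt n+\sigma Z_1,\qquad W=U/\sqrt n .$$
The norm $\|W\|_{\rm op}$ has bounded moments. Let $\Pi$ reveal a random number of independent uniform coordinates of $(y,\theta)$, that number being uniform on $\{0,\dots,\lceil\sqrt n\rceil-1\}$. The strategy sees neither $U$ nor $\Pi$. By the vector form of (F3),
$$I(y,\theta;U,\Pi\mid X)\le C(\eta n+\sqrt n)\le Cn^{3/4}.\tag{5}$$

Let $\mathcal F$ be generated by $(U,Z_2,\omega,\Pi,\mathcal T)$. Given $(X,\omega)$, a feasible transcript occurs exactly when $y$ satisfies its constraints. So the posterior given $\mathcal F$ is
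$$\pi(y,\theta)\propto\mathbf 1\{\text{agrees with }\Pi,\mathcal T\}\,e^{\mathcal H},\qquad\mathcal H=\frac{y^\top W\theta-|\theta|^2/2}{\sigma^2}+\sum_j\log P_0(\theta_j).\tag{6}$$

A *site* $k$ is a group or a feature. Let $x=(x_k)$ list the values $y_G$ and $\theta_j$, and let $\pi_k$ be the marginals. With $\langle\cdot\rangle$ denoting the $\pi$-mean, put
$$a=\langle y\rangle,\quad b=\langle\theta\rangle,\quad u=y-a,\quad w=\theta-b,\quad a_G=\langle y_G\rangle,$$
$$v=\langle|u|^2\rangle/n,\quad v'=\langle|w|^2\rangle/n,\quad\Sigma=\langle uw^\top\rangle,$$
$$h=Wb-v'a,\qquad\tilde h=W^\top a-vb .$$
Here $a_G$ denotes a posterior mean, and $h_G$ is the signed sum of Section 2.

Conditionally on $(U,\mathcal T)$, successive revealed coordinates carry a bounded total amount of information about one further random coordinate. Averaging over their number gives the pinning bound [15, 16]. Together with Pinsker's inequality, it reads
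$$\mathbb E\sum_{k,k'}I_\pi(x_k;x_{k'})\le Cn^{3/2},\qquad\mathbb E\|\operatorname{Cov}_\pi((y,\theta))\|_F^2\le Cn^{3/2}.\tag{7}$$
Thus a sum $\sum_kf_k(x_k)$ of uniformly bounded $\mathcal F$-measurable functions is within $o(n)$ of its posterior mean in $L^2$. In particular, $a^\top u$, $b^\top w$, $|u|^2-nv$ and $|w|^2-nv'$ are all $o(n)$ in $L^2$.

**Lemma 3.** $\mathbb E[W\cdot\Sigma]=n\mathbb E[vv']+o(n)$.

*Proof.* The signal part of $W$ contributes at most $C\,\mathbb E\|\Sigma\|_F=o(n)$. The noise part is $\sigma(\eta n)^{-1/2}(Z^\perp+\sigma Z_2)$, where $Z^\perp=\sqrt\eta Z_1-\sigma Z_2$.

The matrix $Z^\perp$ is independent of $(y,\theta,Z,\omega,\Pi)$. We can therefore integrate by parts in $Z^\perp$ without changing any decision of the strategy. Since $\partial U/\partial Z^\perp=\sigma\sqrt\eta$, (6) gives
$$\frac{\sigma}{\sqrt{\eta n}}\mathbb E[Z^\perp\cdot\Sigma]=\frac1n\mathbb E\big[\langle(u^\top y)(w^\top\theta)\rangle-\Sigma\cdot\langle y\theta^\top\rangle\big]=n\mathbb E[vv']+o(n).$$

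The matrix $Z_2$ is independent of $(U,\Pi)$, so (F1) gives
$$\mathbb E\|\mathbb E[Z_2\mid U,\Pi,\mathcal T]\|_F^2\le2H(\mathcal T)\le Cn\log n .$$
As $\Sigma$ is a function of $(U,\Pi,\mathcal T)$, the remaining term is at most $C\eta^{-1/2}n^{3/4}\sqrt{\log n}=o(n)$. ∎

We next replace $W$ by fresh noise. Let $\tau$ be $\mathcal F$-measurable with at most $e^{Cn\log n}$ values. Then
$$\mathbb E\,\mathrm{KL}(\operatorname{law}(U/\sigma\mid\tau)\|\mathsf N)\le H(\tau)+Cn .$$
By (F1), we can generate from $(U,\tau)$ and new randomness a standard Gaussian matrix $\Gamma$, independent of $\tau$, such that $\Delta=W/\sigma-\Gamma/\sqrt n$ satisfies
$$\mathbb E\|\Delta\|_F^2\le C\log n,\qquad\mathbb E\|\Delta\|_{\rm op}^2\le C .\tag{8}$$
Given $(\mathcal F,\Gamma)$, the law of $x$ is still $\pi$.

Let $T=\sum_kH(\pi_k)-H(\pi)$ be the total correlation of the posterior.

**Lemma 4.** $\mathbb ET\le\frac12\mathbb E[W\cdot\Sigma]+o(n)$.

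*Proof.* We test the Gibbs variational principle against a smoothed version of $\pi$. Write $o_e(n)$ for terms that vanish after dividing by $n$, letting $n\to\infty$, and then letting $e\to0$.

Partition each simplex of marginals into finitely many cells of diameter at most $e$, making each vertex its own cell. Let $\tau$ record $\mathcal T$ and the cell of every $\pi_k$. Center $y$ and $\theta$ at the means of fixed cell representatives, obtaining $\bar u$ and $\bar w$. Then $N=\langle\bar u\bar w^\top\rangle$ is the sum of $\Sigma$ and a matrix of nuclear norm at most $Ce^2n$. By (7) and (8), $\mathbb E|\Delta\cdot N|=o_e(n)$.

Call two features equivalent if they share a cell. Call two groups equivalent if they share a cell, a size and a pattern of relative signs. Permute uniformly within these finitely many classes, acting on both $x$ and $\Gamma$, to obtain $(\tilde x,\tilde\Gamma)$. Given $\tau$, the matrix $\tilde\Gamma$ is standard Gaussian, and
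$$H(\tilde x\mid\tau,\tilde\Gamma)\ge H(x\mid\tau,\Gamma)\ge\mathbb EH(\pi).$$
Given the counts of values in each class, $\tilde x$ is uniform. These counts concentrate by (7), so Stirling's formula gives
$$H(\tilde x\mid\tau)\ge\mathbb E\sum_kH(\pi_k)-o_e(n).$$
Fix $c\in(0,1)$ and put $\Gamma_c=c\tilde\Gamma+\sqrt{1-c^2}\,G$ with fresh Gaussian noise $G$. By (F2), $I(\tilde x;\Gamma_c\mid\tau)\le c^2I(\tilde x;\tilde\Gamma\mid\tau)$. Hence
$$H(\tilde x\mid\tau,\Gamma_c)\ge\mathbb EH(\pi)+(1-c^2)\mathbb ET-o_e(n).\tag{9}$$

Let $\pi'$ be the conditional law of $\tilde x$ given $(\tau,\Gamma_c)$, evaluated at the point $(\tau,\Gamma)$. These two pairs have the same law, so $\mathbb EH(\pi')$ equals the left side of (9). Each marginal $\pi'_k$ is an average of points in the cell of $\pi_k$. It is therefore within $e$ of $\pi_k$, and $\pi'$ obeys every constraint in (6).

Let $N'$ be the $\pi'$-mean of $\bar u\bar w^\top$. The bounds on the two parts of $N$ are preserved by permutations and conditional expectations. So $\mathbb E|\Delta\cdot N'|=o_e(n)$. By construction, $\mathbb E[\Gamma\cdot N']=c\,\mathbb E[\Gamma\cdot N]$. Consequently
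$$\mathbb E[W\cdot(N-N')]=(1-c)\mathbb E[W\cdot\Sigma]+o_e(n).$$
The rest of $\mathcal H$ consists of single-site terms. Their total means under $\pi$ and $\pi'$ differ by at most $Cen(1+\|W\|_{\rm op})$.

Among laws obeying the constraints, $\pi$ maximizes entropy plus the mean of $\mathcal H$. With (9), this gives
$$(1-c^2)\mathbb ET\le(1-c)\mathbb E[W\cdot\Sigma]+o_e(n).$$
Divide by $n$, and let $n\to\infty$, $e\to0$ and $c\to1$ in that order. ∎

Now enlarge $\tau$, keeping at most $e^{Cn\log n}$ values. Let it determine $\mathcal T$ and a product law $P_\tau=\bigotimes_kP_k$ with $\|\pi_k-P_k\|_1+\mathrm{KL}(\pi_k\|P_k)\le C/n$. For example, round each marginal to precision $1/n$ and mix it with weight $1/n$ of the uniform law. From now on, $\bar u$ and $\bar w$ are centered under $P_\tau$. Let $\mathbb Q_\tau$ be the joint law of $x\sim P_\tau$ and $\bar u\bar w^\top/\sqrt n+G$.

**Lemma 5.**

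*(a) $\mathbb ET=\frac n2\mathbb E[vv']+o(n)$.*

*(b) $\mathbb E\,\mathrm{KL}(\operatorname{law}(x\mid\tau)\|P_\tau)=o(n)$.*

*(c) There are standard Gaussian vectors $g$ and $\tilde g$, each independent of $(x,\tau)$, such that, up to errors of norm $o_P(\sqrt n)$,*
$$W\theta=h+v'y+\sqrt{v'}\,g,\qquad W^\top y=\tilde h+v\theta+\sqrt v\,\tilde g .$$

*(d) Let $nf_\tau$ be the divergence of the matrix marginal of $\mathbb Q_\tau$ from $\mathsf N$. Then $f_\tau\to0$ in probability.*

*Proof.* Construct $\Gamma$ for this $\tau$. By convexity of the divergence, (7), (8) and Lemma 3,
$$\begin{aligned}0\le\mathbb E\,\mathrm{KL}(\operatorname{law}(x,\Gamma\mid\tau)\|\mathbb Q_\tau)&\le\mathbb E\,\mathrm{KL}(\pi\|P_\tau)-\mathbb E\Big[\frac{\bar u^\top\Gamma\bar w}{\sqrt n}-\frac{|\bar u|^2|\bar w|^2}{2n}\Big]\\&=\mathbb ET-\tfrac n2\mathbb E[vv']+o(n).\end{aligned}\tag{10}$$
By Lemmas 3 and 4, the last expression is at most $o(n)$. This proves (a) and (b).

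Apply (F1) conditionally on $(x,\tau)$. It gives a standard Gaussian matrix $G$, independent of $(x,\tau)$, with
$$\mathbb E\|\Gamma-\bar u\bar w^\top/\sqrt n-G\|_F^2=o(n).$$
Also $\langle|\Delta w|^2\rangle\le\|\Delta\|_F^2\|\operatorname{Cov}_\pi\theta\|_F=o_P(n)$. Hence $Ww=v'u+G\bar w/\sqrt n+o_P(\sqrt n)$, which is the first identity in (c). The second follows in the same way.

For (d), let $\mathcal L$ be the likelihood ratio of the matrix marginal of $\mathbb Q_\tau$ to $\mathsf N$. Under $\mathbb Q_\tau$, the variable $\log\mathcal L$ has mean $nf_\tau$, is $C\sqrt n$-Lipschitz in $G$, and has bounded differences in the sites. So the event $\{\log\mathcal L\le nf_\tau/2\}$ has $\mathbb Q_\tau$-probability at most $Ce^{-nf_\tau^2/C}$. By Markov's inequality, its $\mathsf N$-probability is at least $1-e^{-nf_\tau/2}$.

Thus, whenever $f_\tau$ is bounded away from zero, the divergence of $\mathsf N$ from that marginal is at least of order $n$. By (10), its expectation is $o(n)$. ∎

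Fix finitely many checkpoints, indexed by $l=0,\dots,J$, with checkpoint 0 before any query. All empirical laws used below are tight, because the fields have squared norm at most $Cn(1+\|W\|_{\rm op}^2)$. This bound also gives uniform integrability for functions of linear growth.

Pass to a subsequence along which these laws converge jointly in distribution, and use a Skorokhod representation. The limits may be random. At checkpoint $l$, let $\nu_l$ be the limit of $n^{-1}\sum_G\delta_{(s_G,|a_G|)}$, and let $\gamma_l$ be the limit of $|b|^2/n$. Then $v\to1-Q(\nu_l)$ and $v'\to\rho-\gamma_l$. Write $h^l$ for the fields and $r_l=\gamma_{l+1}-\gamma_l$.

**Lemma 6.** *Almost surely, the limiting empirical laws satisfy (a)–(c).*

*(a) Unlabeled groups have $a_G=\tanh h_G$. Given $y_i$, the field $h_i^l$ has law $N(\gamma_ly_i,\gamma_l)$.*

*(b) Take a partition of the groups into blocks of bounded size, known at checkpoint $l$. The data of a block are its structure, its means and fields at that checkpoint, and any finitely valued marks known then. Given these data, the signs in a block are independent with means $a_G$. Given also the signs, the increments $h_i^{l+1}-h_i^l$ are independent $N(r_ly_i,r_l)$, and $r_l\ge0$.*

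*(c) Every $(\nu_l,\gamma_l)$ is stable. Moreover $\nu_0=D_{\gamma_0}\delta_{(1,0)}$, and $\gamma_0$ maximizes $r\mapsto S(D_r\delta_{(1,0)},r)$.*

*In addition, at checkpoint $l$,*
$$\mathbb EH(\pi)/n\to\mathbb ES(\nu_l,\gamma_l)+\alpha H(P_0)-\rho/2 .\tag{11}$$

*Proof.* Include in $\tau$ the blocks, marks, means and fields from all checkpoints so far, truncated at $n$ and rounded to precision $1/n$. Under $P_\tau$, averages of bounded functions of disjoint blocks concentrate exponentially. Lemma 5(b) therefore gives the statement about signs.

Put $\ell=W\theta$. By Lemma 5(c), given the signs and the data up to checkpoint $l$, the $\ell_i$ in a block are in the limit independent with laws
$$N\big(h_i^l+(\rho-\gamma_l)y_i,\ \rho-\gamma_l\big).$$
Compute their joint characteristic function once at $l$ and once through $l+1$. Dividing shows that the increments have characteristic function $\exp\{\mathrm i\,r_lt^\top y-r_l|t|^2/2\}$, which proves (b). Directly from the model, $\ell_i$ given $y_i$ is $N(\rho y_i,\rho)$. The same division then gives the law of $h_i^l$.

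By Bayes' formula, the limiting law of $y_G$ given $\ell_G$ and the data is proportional to $(1+a_Gy_G)e^{y_G(\ell_G-h_G)}$. By (6), given $(\mathcal F,\theta)$ the unconstrained signs are independent with laws proportional to $e^{y_G\ell_G/\sigma^2}$. Only $o(n)$ sites are revealed by $\Pi$. The two descriptions must agree, so $a_G=\tanh h_G$.

Apply the same two arguments to the features, with $q=Q(\nu_l)$. They show that $\tilde h_j$ given $\theta_j$ is $N(q\theta_j,q)$, and that
$$\pi_j(t)\propto P_0(t)e^{t\tilde h_j-qt^2/2}.\tag{12}$$
Hence $\gamma_l=B(q)$. By (F3), the feature entropies sum to $n\{\alpha H(P_0)-\frac12\int_0^q(\rho-B)\}+o(n)$. Lemma 5(a) now gives (11).

Under $\mathbb Q_\tau$, the normalized signed sum of the rows of a group is sufficient for those rows. Its signal coefficient is $\sqrt{s_G}$ times the centered sign. After padding with zero coefficients, (F4) applies with
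$$A_1(r)=Q(D_r\nu_l)-q,\qquad A_2(x)=B(q+x)-\gamma_l .$$
At $x=A_1(r)$, the infimum in (F4) is attained at $r$. By (3), its value is $S(D_r\nu_l,\gamma_l+r)-S(\nu_l,\gamma_l)$. Lemma 5(d) shows that this is nonpositive, which is stability.

Finally, apply (F4) to $X$ itself, using $I(y,\theta;X)=\mathbb E|\theta|^2/2-\mathrm{KL}(X\|\mathsf N)$. With (5) and (11), this gives
$$\mathbb ES(\nu_0,\gamma_0)=\max_rS(D_r\delta_{(1,0)},r).$$
By (a), $\nu_0=D_{\gamma_0}\delta_{(1,0)}$. So $\gamma_0$ is almost surely a maximizer. ∎

By (7), any $\mathcal F$-measurable output has $|\hat y^\top y|\le\sum_i|a_i|+o_P(n)$. Also $\|\langle A\rangle\|_F^2=|b|^4/n^2+o_P(1)$. Thus the Bayes risks given $\mathcal F$ at checkpoint $l$ converge to
$$\mathbb E\int s\,\frac{1-a}2\,d\nu_l\qquad\text{and}\qquad\rho^2-\mathbb E\gamma_l^2 .\tag{13}$$

### S.3 Proof of Theorem 1

**Lower bound.** Fix $M$ and $\epsilon>0$ such that $\beta'=\beta+1/M$ satisfies $\beta'+2\epsilon<1$. Work along a subsequence attaining the lower limit of the risk.

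*Step 1: bounded groups.* Modify the strategy as follows. Replace a comparison with a labeled group by a label query. If a merge would create a group larger than $M$, label both groups instead. This happens at most $n/M$ times. The new strategy learns all the original answers with at most $\beta'n$ queries.

Pad with idle steps, put $\delta=\beta'/J$, and place checkpoint $l$ after $\lfloor l\delta n\rfloor$ steps. Call an instance *touched* in window $l$ if its group is queried between checkpoints $l$ and $l+1$. At most $M(\delta n+1)$ instances are touched. Let $e_l$ be the limit of $n^{-1}\sum_{\rm touched}|h_i^{l+1}-h_i^l|$. Lemma 6(b) and Hölder's inequality give
$$\sum_le_l\le C'\delta^{3/4}\sum_l\sqrt{r_l}\le C'\delta^{1/4},\tag{14}$$
where $C'$, here and below, does not depend on $J$.

*Step 2: the answers follow the merge probabilities.* The strategy might seek out exceptional pairs whose signs are strongly correlated. We exclude this by counting entropy.

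At a step $t$ of window $l$, let $p_t^*$ be the law of the answer given the current $\mathcal F$. Let $p_t$ be its law under the measure proportional to $e^{y^\top h^l}$, conditioned on the answers so far. Define
$$\Lambda_l(h)=\sum_{G\text{ unlabeled at }l}\log(1+e^{-2y_Gh_G}).$$
The total logarithmic loss of the $p_t$ in the window is $\Lambda_l(h^l)-\Lambda_{l+1}(h^l)$. The expected total loss of the $p_t^*$ is the expected decrease of $H(\pi)$.

The function $\Lambda_l-\Lambda_{l+1}$ depends only on touched coordinates and is 2-Lipschitz in each. By Lemma 6,
$$\Lambda_l(h^{l+1})/n\to\mathsf H(D_{r_l}\nu_l),\qquad\Lambda_{l+1}(h^{l+1})/n\to\mathsf H(\nu_{l+1}).$$

Put $\xi_l=S(\nu_l,\gamma_l)-S(D_{r_l}\nu_l,\gamma_{l+1})$, which is nonnegative by stability. The convex function $q\mapsto\int_0^qB+\gamma_{l+1}(1-q)$ is minimized at $Q(\nu_{l+1})$. Hence (1) gives
$$S(\nu_l,\gamma_l)-S(\nu_{l+1},\gamma_{l+1})\ge\xi_l+\mathsf H(D_{r_l}\nu_l)-\mathsf H(\nu_{l+1}).$$
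Subtract the two losses, use (11), and sum over the windows:
$$\limsup_n\frac1n\sum_t\mathbb E\,\mathrm{KL}(p_t^*\|p_t)+\mathbb E\sum_l\xi_l\le2\,\mathbb E\sum_le_l\le C'\delta^{1/4}.\tag{15}$$
Let $m_l$ be the limit of $n^{-1}\sum_t\|p_t^*-p_t\|_1$ over window $l$. By Pinsker's inequality, $\mathbb E\sum_lm_l\le C'\delta^{1/8}$.

*Step 3: each window is reproduced by moves.* We claim that
$$d(D_{r_l}\nu_l,\nu_{l+1})\le\delta+4e_l+m_l .\tag{16}$$
By Lemma 6, $D_{r_l}\nu_l$ describes the old groups with the fields $h^{l+1}$. Its untouched part is also the untouched part of $\nu_{l+1}$. On the touched part, first change the fields to $h^l$. By (D2), this costs at most $2e_l$.

Next, sort the merges of the window by the size $s=2,\dots,M$ of the group they create, and put the label queries last. This order is feasible, since every group is created before it is used and is used at most once. With the fields frozen at $h^l$, let $\kappa_s$ be the limiting measure of input pairs at stage $s$. Let $o_s$ be the limiting measure of their actual outputs, and $o_s'$ the output prescribed by the merge move $\kappa_s$.

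For continuous $f$ with $|f|\le1$, the finite-$n$ version of $\sum_s\int f\,d(o_s-o_s')$ has two parts. One is a martingale of variance $O(1/n)$. The other is bounded by $n^{-1}\sum_t\|p_t^*-p_t\|_1$. Therefore $\sum_s\|o_s-o_s'\|_1\le m_l$. By (D1), all stages together cost at most $\delta+m_l$.

Finally, change the fields back to $h^{l+1}$, at cost at most $2e_l$. This proves (16).

*Step 4: a dominating policy.* In each $\nu_l$, unlabeled groups have mass at least $1-\beta'$. By Lemma 6(a), $\int_{a<1}\operatorname{atanh}a\,d\nu_l\le\rho+\sqrt\rho$. Hence $Q(D_{\gamma_*}\nu_l)\le1-c$ for some $c>0$ independent of $\delta$. The same holds for $\delta_{(1,0)}$. Take $\xi$ from Lemma 2.

Since $|Q(D_{r_l}\nu_l)-Q(\nu_{l+1})|\le M\delta$, the second condition in (4) holds for small $\delta$. By stability, the first holds whenever $\xi_l\le\xi$. By (14) and (15), with probability tending to one as $\delta\to0$,
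$$\max_l\xi_l\le\xi\qquad\text{and}\qquad\sum_l(4e_l+m_l)<\epsilon .$$

Fix such a realization. Begin a policy with $L_\epsilon$ and a refit. Its state is stable and dominates $(\delta_{(1,0)},0)$ in the sense of $\sqsubseteq$. By Lemmas 2 and 6(c), it dominates $(\nu_0,\gamma_0)$.

Suppose that its state is stable and dominates $(\nu_l,\gamma_l)$. By Lemma 2, it dominates $(D_{r_l}\nu_l,\gamma_{l+1})$. Imitate the moves in (16) using Lemma 1, and refit. The new state is stable and dominates $(\nu_{l+1},\gamma_{l+1})$.

We obtain a policy of cost at most $\beta'+2\epsilon$ that dominates $(\nu_J,\gamma_J)$. By (13), letting $\delta\to0$ gives $\liminf R_n(\beta)\ge V(\beta+1/M+2\epsilon)$. Now let $M\to\infty$ and $\epsilon\to0$.

**Upper bound.** Take a policy of cost less than $\beta-\epsilon$ and run Algorithm 1. For large $n$ it respects the budget. Place a checkpoint after each exploration.

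Apply the chain rule to the successive labels of one exploration. Given the learner's information, their total information about $(U,\Pi)$ is at most $I(y;U,\Pi\mid X)\le Cn^{3/4}$. Averaging over the length of the exploration and using Pinsker's inequality gives
$$\mathbb E|a-\hat a|^2/n\le Cn^{-1/8}.$$
So at each such checkpoint, $(\hat\nu,\hat\gamma)$ converges to the limit state $(\bar\nu,\bar\gamma)$, which is stable by Lemma 6.

We show by induction that this state dominates the current state of the policy. After Step 1 of the algorithm, it dominates $(\delta_{(1,0)},0)$ by Lemma 6. A refit of the policy satisfies (4) with $\xi=0$, so Lemma 2 preserves domination.

For a move to $(\mu,\gamma)$, Lemma 1 gives a move of the same cost on $\bar\nu$ whose outcome is at least $L_\epsilon D_{\bar\gamma-\gamma}\mu$ in the order $\preceq$. Finite batches approximate this move: partition the types into small cells with null boundaries, and round the prescribed counts down. The outcome of a move is weakly continuous, so the minimum in the algorithm tends to zero. Hence the predicted outcomes converge, along a subsequence, to some $\bar\mu\succeq L_\epsilon D_{\bar\gamma-\gamma}\mu$.

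Apply Lemma 6 with the queried pairs as blocks and the label queries as marks. The next exploration affects only $o(n)$ instances. So the next limit state is $(D_r\bar\mu,\bar\gamma+r)$ for some $r\ge0$, and it dominates $(\mu,\gamma)$. This completes the induction.

Since $\hat a$ approximates $a$, the output $\hat y$ attains the first risk in (13). By (12), the residuals $b_j-\mathsf m_q((W^\top a)_j-(1-q)b_j)$ vanish in mean square. This expression has derivative at least 1 in $b_j$, and $\|W-X/\sqrt n\|_{\rm op}\to0$. Hence $|\hat b-b|^2/n\to0$, and $\hat A$ attains the second risk. Taking the infimum over policies and $\epsilon$ gives $V(\beta-)$. ∎

### S.4 Proof of Theorem 2

**(a) Lower bound.** Put $\mathcal W(\nu)=\int_{a<1}a\operatorname{atanh}a\,d\nu$. The integrand is the expected product of a group's sign and its field. This product is additive when two unlabeled groups merge. So moves never increase $\mathcal W$, while $D_r$ increases it by at most $r$.

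Every policy of cost at most $\beta$ therefore ends with $\mathcal W\le\gamma_*$ and with unlabeled mass at least $m$. For $h\ge0$ we have $h-h\tanh h\le1/2$, so
$$\frac{1-\tanh h}2\ge\frac1{2e}\,e^{-2h\tanh h}.$$
Jensen's inequality gives $V^{\rm cl}(\beta)\ge\frac m{2e}e^{-2\gamma_*/m}$. This bound is continuous in $\beta$, so Theorem 1 applies.

**(a) Upper bound.** Merge the instances into blocks of a fixed size $s$, and refit to a strength $\gamma_s$. Along this refit, $S$ increases by
$$\frac12\int_0^{Q_r}B-\frac12\int_0^rt\,dQ_t .$$
By (F3), the second term is at most $(\log2)/s$. At $r=\gamma_*$ we have $Q_r\to1$ as $s\to\infty$. Hence $Q_r\to1$ at the maximizer too, and $\gamma_s\to\gamma_*$.

Given its sign, each block now has a signed field $N(s\gamma_s,s\gamma_s)$. Grow groups by adding fresh blocks one at a time, until the absolute field reaches a threshold $t$. If a group has not stopped after $K$ blocks, label it.

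Let $N$ be the untruncated stopping time. Wald's identity and Lorden's overshoot bound [25] give $\mathbb EN\le(t+c_s)/(s\gamma_s)$, with $c_s$ independent of $t$. Start a mass
$$\mu=\frac1{s\,\mathbb E\min(N,K)}\ge\frac{\gamma_s}{t+c_s}$$
of groups, which uses all the blocks. This is a finite policy with error at most $e^{-2t}$. Its total cost is $1-\mu\,\mathbb P(N\le K)$, which is less than $1-\gamma_s/(t+c_s+1)$ for large $K$.

For small $m$, take $t=\gamma_s/m-c_s-1$. Theorem 1 gives
$$\limsup_nR_n^{\rm cl}(\beta)\le\exp\{-2\gamma_s/m+2c_s+2\}.$$
Let $m\to0$, and then $s\to\infty$.

**(b)** The query graph has at least $mn$ components. Give the learner the labels in all components larger than $M$. The remaining components have mass $m'\ge m-1/M$. They are known before any query, so Lemma 6 applies with them as blocks.

In the limit, given the final fields $h_i$ of a block, its labels are independent with means $\tanh h_i$. Once the relative signs are revealed, the average error probability of the block is
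$$\frac{\mathbb E\exp\{-|\sum_i\chi_ih_i|\}}{2\prod_i\cosh h_i}\ge\frac12\exp\Big\{-\sum_i\log\cosh h_i-\Big(\sum_ih_i^2\Big)^{1/2}\Big\},$$
where the $\chi_i$ are independent uniform signs.

Across instances, $y_ih_i\sim N(\gamma,\gamma)$ with $\gamma\le\gamma_*$. Thus $\mathbb Eh_i^2\le\gamma_*+\gamma_*^2$ and $\mathbb E\log\cosh h_i=\gamma-I(y_i;h_i)\le\gamma_*$. Jensen's inequality over the blocks, with (13), gives the stated bound with $m'$ in place of $m$. That bound increases with $m'$, so we may let $M\to\infty$.

**(c)** Reveal $\theta$ and the label of the initial instance. Every query is then a label query, and at least $mn-1$ instances remain unqueried. Their labels are conditionally independent with means $\tanh\ell_i$, where $\ell=X\theta/\sqrt n$.

Put $t=\rho+\sqrt{2\rho\log(4/m)}$. In the limit, at most a fraction $m/2$ of all instances have $|\ell_i|>t$. So a fraction at least $m/2$ are unqueried and have error probability at least $e^{-2t}/2$. By conditional independence, label switching changes the resulting bound by $o(1)$. ∎
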